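# A Short Proof That Local Minima Have Zero Training Error on Subspace Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun, Li and Srikant showed that a neural network with enough strictly convex neurons has zero training error at every local minimum of a smooth hinge loss, provided that the two classes lie on different subspaces. Their proof uses a sixth-order Taylor expansion and three Hessian arguments. We give a short, self-contained proof that uses no derivative beyond the first. Its main step solves one underdetermined linear system and applies the fact that a convex function lies above its tangent lines. The proof also needs fewer conditions: the loss has to be differentiable only once, the activation need not be smooth, and two of the three lower bounds on the number of neurons can be dropped.

## 1 Introduction

Neural networks are trained by local search on a non-convex loss, and a popular explanation for the success of this method is that the local minima are good [2]. This has been proved for deep linear networks [3, 4], and for certain local minima of over-parameterized nonlinear networks [5, 6]. It can fail for nonlinear networks of any width [7]. A survey is given in [8].

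For binary classification, Liang, Sun, Li and Srikant [1, Theorem 1] obtained a guarantee that covers every local minimum and needs no regularizer. They assume that the two classes lie on different subspaces, and that a layer of strictly convex neurons connects the input to the output. Later work handles more general data by adding special neurons and a regularizer [9, 10, 11], and so concerns different objectives. We know of no proof of the theorem of [1] other than the original one.

Our contributions, and our debts to earlier work, are the following.

- We prove the theorem of [1] at full strength and under weaker conditions. We use only dimension counting, the vanishing of a partial derivative at a local minimum, and elementary properties of convex functions of one variable.
- The new step is a straight ray in parameter space along which no relevant margin decreases and one margin increases. Applied to an extremal counterexample, it replaces the Hessian analysis of [1] and its case distinctions.
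- The setup comes from [1]: use the output bias to reduce to one class, treat zero output weights separately, and move neurons of one sign in directions invisible to the other class. The count of these directions against the number of samples is also from [1].
- For zero output weights we use a known device: a point near a local minimum with the same loss is again a local minimum. We take it from Laurent and von Brecht [4, Claim 1]. Kawaguchi and Kaelbling [10] apply such perturbations to neurons with zero output weight, and inactive neurons also certify optimality in [12, 9, 11].

Section 2 fixes notation and Section 3 states the theorem. Section 4 compares the two proofs and examines the conditions, and Section 5 concludes. The complete proof of the theorem is in Appendix A.

## 2 Preliminaries

**Network models.** A single layer network with $M$ neurons and activation $\sigma$ computes
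$$f_S(x;\theta_S)=a_0+\sum_{j=1}^M a_j\,\sigma(w_j^\top x),\qquad x\in\mathbb R^d,$$
where $\theta_S=(a_0,\dots,a_M,w_1,\dots,w_M)$. We call $a_0$ the output bias and $a_1,\dots,a_M$ the output weights.

**Data distribution.** Samples $(X,Y)\in\mathbb R^d\times\{-1,1\}$ follow a distribution $\mathbb P_{X\times Y}$. There are subsets $\mathcal U_+$ and $\mathcal U_-$ of one orthonormal basis of $\mathbb R^d$ such that, almost surely, positive samples lie in $\operatorname{Span}(\mathcal U_+)$ and negative samples lie in $\operatorname{Span}(\mathcal U_-)$. Put $r_\pm=|\mathcal U_\pm|$ and $r=|\mathcal U_+\cup\mathcal U_-|$. Let $P_+$ and $P_-$ be the orthogonal projections onto
$$V_+=\operatorname{Span}(\mathcal U_+\setminus\mathcal U_-)\quad\text{and}\quad V_-=\operatorname{Span}(\mathcal U_-\setminus\mathcal U_+).$$
Thus $V_+$ is orthogonal to the negative samples, $V_-$ is orthogonal to the positive samples, and
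$$\Delta r:=r-\max\{r_+,r_-\}=\min\{\dim V_+,\dim V_-\}.$$

**Loss and error.** The dataset $\{(x_i,y_i)\}_{i=1}^n$ consists of $n\ge1$ independent samples. The *margin* of sample $i$ under a network $f$ is $y_if(x_i;\theta)$. The empirical loss and the training error are
$$\hat L_n(\theta)=\frac1n\sum_{i=1}^n\ell\big(-y_if(x_i;\theta)\big),\qquad \hat R_n(\theta)=\frac1n\sum_{i=1}^n\mathbb I\{y_i\ne\operatorname{sgn}f(x_i;\theta)\}.$$

## 3 Main Results

### 3.1 Conditions

We number the conditions as in [1]. Assumptions 2–4 describe the same setting as there, while Assumptions 1 and 5 are weaker.

**Assumption 1 (Loss function).** *The loss $\ell:\mathbb R\to\mathbb R$ is differentiable, and there is $z_0>0$ such that $\ell'(z)=0$ for $z\le -z_0$ and $\ell'(z)>0$ for $z>-z_0$.*

So the loss of a sample strictly decreases as its margin grows to $z_0$, and equals $\ell(-z_0)$ from then on. In [1], the loss must also have $p\ge6$ continuous derivatives and satisfy $\ell(z)\ge\mathbb I\{z\ge0\}$.

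**Assumption 2 (Data distribution).** *Almost surely, $r_+$ independent draws from $\mathbb P_{X|Y=1}$ are linearly independent, and so are $r_-$ independent draws from $\mathbb P_{X|Y=-1}$.*

**Assumption 3 (Data distribution).** *Neither class subspace contains the other, that is, $\Delta r\ge1$.*

**Assumption 4 (Network architecture).** *The network is $f(x;\theta)=f_S(x;\theta_S)+f_D(x;\theta_D)$, where $\theta=(\theta_S,\theta_D)$ and $f_D$ is any real-valued network.*

The branch $f_D$ may be deep, discontinuous or identically zero.

**Assumption 5 (Neuron activation).** *The activation $\sigma:\mathbb R\to\mathbb R$ in $f_S$ is strictly convex.*

In [1], the activation must be real analytic with $\sigma''>0$. Any strictly convex function on $\mathbb R$ is continuous and has at each point $z$ a supporting slope $s(z)$, equal to $\sigma'(z)$ when the derivative exists, such that
$$\sigma(z+h)-\sigma(z)\ge s(z)\,h,\qquad\text{with equality only for }h=0. \tag{1}$$

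### 3.2 Main Results

**Theorem 1 (Linear subspace data).** *Let Assumptions 1–5 hold, and let $M\ge 2n/\Delta r$. With probability one, every local minimum $\theta^*$ of $\hat L_n$ satisfies $y_if(x_i;\theta^*)\ge z_0$ for all $i$. In particular, $\hat R_n(\theta^*)=0$.*

**Remark:** (i) Theorem 1 of [1] asserts $\hat R_n(\theta^*)=0$ under the stronger conditions on $\ell$ and $\sigma$ noted above, and for $M\ge2\max\{n/\Delta r,\,r_+,\,r_-\}$. It is therefore a special case. The present statement also covers the squared hinge loss $\ell(z)=[\max\{1+z,0\}]^2$.

(ii) The idea of the proof is as follows. By symmetry, at least half of the output weights are non-negative. Moving the weight vectors of these neurons within $V_+$ gives at least $n$ degrees of freedom and does not affect the negative samples. This is enough to find a direction in which no linearized margin decreases. By convexity, the true margins do at least as well as their linearizations, and one of them does strictly better.

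## 4 Discussions

Nothing in this section is needed for the proof of Theorem 1.

### 4.1 Comparison with the Original Proof

The table lists the steps of [1, Appendices A.1–A.2] and what takes their place.

| Step in [1] | Step here |
|---|---|
| A necessary condition for local minima, derived from a Hessian | Not needed |
| Zero output weight: a sixth-order expansion at the scales $\varepsilon^{9/4}$ and $\varepsilon$ | A strictly convex function cannot vanish on an interval (Claim 1) |
| Nonzero output weights: a block Hessian and a case distinction on the rank of a matrix | One linear system and inequality (1) (Claim 2) |
| A partition of the samples, then a second linear system and another Hessian test for those left over | Choose a counterexample with the fewest margins at most $z_0$ |

The last step of [1] is the source of the requirement $M\ge2\max\{r_+,r_-\}$, which is absent from Theorem 1.

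### 4.2 Neuron Activations

Strict convexity cannot be relaxed to convexity, because ReLU neurons admit local minima with nonzero training error [1, Proposition 2]. Theorem 1 shows that non-differentiability of the activation does not by itself cause such minima.

### 4.3 Loss Functions

The one derivative that we require of the loss cannot be removed from Theorem 1.

**Example 1.** *Take the hinge loss $\ell(z)=\max\{1+z,0\}$, with $\sigma(z)=z^2$, $f_D\equiv0$, $M=1$ and $n=3$. Let the two labels be equally likely. In $\mathbb R^{12}$, let positive samples be standard Gaussian on the span of the first six coordinate vectors, and negative samples on the span of the last six. Then Assumptions 2–5 hold and $M=2n/\Delta r$. Nevertheless, with probability at least $3/8$, some local minimum has training error $1/3$.*

The example is verified in Appendix B.

## 5 Conclusions

The theorem of Liang, Sun, Li and Srikant follows from first-order conditions in the output layer, a dimension count and the tangent line inequality. Higher derivatives and analyticity play no role, and the number of neurons does not have to exceed the dimensions of the class subspaces. We have not determined whether the remaining order $n/\Delta r$ is necessary for general strictly convex neurons.

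## A Additional Results in Section 3

### A.1 Proof of Lemma 1

The following routine lemma is the only probabilistic step. The observation that opens its proof also appears in [1].

**Lemma 1 (General position).** *Under Assumption 2, with probability one, every set $T$ of indices of positive samples satisfies*
$$\dim\operatorname{Span}\{P_+x_i:i\in T\}=\min\{|T|,\dim V_+\}.$$
*The same holds for negative samples, with $P_-$ and $V_-$.*

**Proof:** Let $X\sim\mathbb P_{X|Y=1}$ and fix a nonzero $v\in V_+$. Then $v^\top X\ne0$ almost surely. Otherwise, with positive probability, $r_+$ independent draws would all lie in the $(r_+-1)$-dimensional space $\operatorname{Span}(\mathcal U_+)\cap v^\perp$, contrary to Assumption 2. Hence $P_+X$ almost surely avoids any fixed proper subspace of $V_+$.

Now condition on the labels and reveal the samples of $T$ one at a time. By independence, each one almost surely raises the dimension of the span until the span is $V_+$. There are finitely many sets $T$, and the negative class is symmetric. $\square$

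### A.2 Proof of Theorem 1

**Proof:** Fix a dataset whose samples lie in their class subspaces and satisfy Lemma 1. A local minimum remains one when $\theta_D$ is frozen. So fix $\theta_D$, put $b_i=f_D(x_i;\theta_D)$, and write $\theta$ for $\theta_S$. The margins and the loss are
$$m_i(\theta)=y_i\Big(b_i+a_0+\sum_{j=1}^Ma_j\sigma(w_j^\top x_i)\Big),\qquad L(\theta)=\frac1n\sum_{i=1}^n\ell(-m_i(\theta)).$$
Call a local minimum of $L$ *bad* if some margin is less than $z_0$, or equivalently if its loss exceeds $\ell(-z_0)$. Call a sample *tight* if its margin is at most $z_0$.

Suppose that bad local minima exist, and let $\theta$ be one with the fewest tight samples. It minimizes $L$ on some open ball $B$ around it. Therefore
$$\text{if }\theta'\in B\text{ and }L(\theta')\le L(\theta),\text{ then }L(\theta')=L(\theta)\text{ and }\theta'\text{ is a bad local minimum.} \tag{2}$$

Negating all $y_i$, all $b_i$ and $a_0,\dots,a_M$ exchanges the classes and preserves the margins. We may thus assume that $J=\{j\ge1:a_j\ge0\}$ has at least $M/2$ elements, so that $|J|\,\Delta r\ge n$.

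Put $c_i=\ell'(-m_i(\theta))\ge0$. These numbers are not all zero because $\theta$ is bad, and $\partial L/\partial a_0=0$ gives $\sum_ic_iy_i=0$. Hence $c_{i_0}>0$ for some positive sample $i_0$, and this sample is tight.

**Claim 1:** *$a_j>0$ for every $j\in J$.*

**Claim 2:** *There is a ray $(\theta_t)_{t\ge0}$ with $\theta_0=\theta$, and a tight sample $k$, such that for all $t>0$ we have $m_i(\theta_t)\ge m_i(\theta)$ for every sample $i$ that is tight at $\theta$, with strict inequality for $i=k$.*

**(a) Proof of Claim 1.** Suppose that $a_j=0$. Let $v=P_+x_{i_0}$, which is nonzero by Lemma 1. Replacing $w_j$ by $w_j+tv$ changes no margin, so by (2) it gives a local minimum whenever $|t|$ is small. At that point, $\partial L/\partial a_j=0$ reads
$$\sum_{i=1}^nc_iy_i\,\sigma(w_j^\top x_i+t\,v^\top x_i)=0 .$$
As functions of $t$, the terms with $y_i=-1$ are constant, since $v\in V_+$. The terms with $y_i=1$ are convex, and the term $i_0$ is strictly convex, since $v^\top x_{i_0}=\|v\|^2>0$. So a strictly convex function vanishes on an interval, which is impossible.

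**(b) Proof of Claim 2.** Let $T$ be the set of tight positive samples, which contains $i_0$, and let $W=\operatorname{Span}\{P_+x_i:i\in T\}\subseteq V_+$. By Lemma 1,
$$|J|\dim W\ \ge\ \min\{|J|\,|T|,\ |J|\,\Delta r\}\ \ge\ |T|.$$
Hence the homogeneous linear system
$$\sum_{j\in J}a_j\,s(w_j^\top x_i)\,u_j^\top x_i=\alpha\qquad(i\in T), \tag{3}$$
in the unknowns $u_j\in W$ and $\alpha\in\mathbb R$, has more unknowns than equations. Take a nonzero solution, and negate it if necessary so that $\alpha\ge0$. Some $u_{j_0}$ is nonzero, since otherwise (3) would force $\alpha=0$ as well. The vectors $P_+x_i$ with $i\in T$ span $W$, so $u_{j_0}^\top x_k=u_{j_0}^\top P_+x_k\ne0$ for some $k\in T$.

Define $\theta_t$ by replacing $w_j$ with $w_j+tu_j$ for each $j\in J$. The margins of the negative samples do not change, since $u_j\in V_+$. For $i\in T$ and $t>0$, (1) and (3) give
$$m_i(\theta_t)-m_i(\theta)=\sum_{j\in J}a_j\big[\sigma(w_j^\top x_i+t\,u_j^\top x_i)-\sigma(w_j^\top x_i)\big]\ \ge\ t\alpha\ \ge\ 0 .$$
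For $i=k$ the first inequality is strict, because $u_{j_0}^\top x_k\ne0$ and, by Claim 1, $a_{j_0}>0$.

**(c) The contradiction.** Take $t>0$ so small that $\theta_t\in B$ and, by continuity, every sample that is not tight at $\theta$ is still not tight at $\theta_t$. These samples keep the loss $\ell(-z_0)$, so by Claim 2 no term of $L$ has increased. By (2), $\theta_t$ is a bad local minimum with the same loss, and therefore no term has decreased either.

The margin of sample $k$ has thus grown while its loss has stayed the same. Since $m\mapsto\ell(-m)$ is strictly decreasing on $(-\infty,z_0]$, this forces $m_k(\theta_t)>z_0$. So $\theta_t$ has fewer tight samples than $\theta$, contrary to the choice of $\theta$. $\square$

## B Additional Results in Section 4

### B.1 Proof of Example 1

**Proof:** Here $\Delta r=6$, so $2n/\Delta r=1$. With probability $3/8$ there are two positive samples, say $x_1$ and $x_2$, and one negative sample $x_3$. They are almost surely linearly independent, so some $w$ satisfies
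$$(w^\top x_1)^2<(w^\top x_3)^2<(w^\top x_2)^2.$$
At $(a_0,a_1,w_1)=(1,0,w)$ the network outputs the constant $1$, so $\hat R_3=1/3$ and $3\hat L_3=2$. At nearby parameters, $f(x_i)=1+\delta_i$ with $\delta_i=a_0-1+a_1(w_1^\top x_i)^2$ small. The strict inequalities above persist, so $\delta_3$ lies between $\delta_1$ and $\delta_2$. Hence
$$3\hat L_3=\max\{-\delta_1,0\}+\max\{-\delta_2,0\}+2+\delta_3\ \ge\ 2,$$
and $(1,0,w)$ is a local minimum. $\square$
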